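# A one-third threshold for the survival of a moderately growing commons in large finite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inspection and punishment game of Chen and Szolnoki, a weak fine and a moderately growing resource lead to stable coexistence of cooperators and defectors. In a finite population coexistence must end: either cooperators take over and the resource recovers, or defectors take over and it vanishes. We ask which happens, using a continuous-time version of their individual-based model with $N$ players, a continuous stock and no mutation. Let $x_0$ be the fraction of cooperators above which a scarce resource can regrow. If $x_0>1/3$, cooperators take over from any fixed mixed state with probability exponentially close to one, for every positive fine, detection probability and imitation speed. Suppose instead that the equilibrium fraction of cooperators, which decreases to $x_0$ as the fine vanishes, is below $1/3$. Then, for sufficiently fast imitation, the resource survives only with probability of exact order $N^{3-1/x_0}$. The threshold $1/3$ is therefore sharp, and raising the growth rate can turn eventual survival into eventual collapse.

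## Author summary

A community that learns by imitation eventually becomes unanimous, even when its average behavior predicts a lasting mixture of strategies. We study the final consensus in a large community whose resource can support restraint but cannot support universal overuse. When cooperators nearly disappear, the resource crashes. Overuse then gains almost nothing, and even a tiny fine can remove all defectors before the stock returns. This rescue needs the stock to return slowly. A resource that regenerates faster can lose this protection if sanctions are weak and players imitate quickly.

## Introduction

Users of a common resource change its abundance, and its abundance changes their incentives. Feedback-evolving games describe this interplay [1,2]. Chen and Szolnoki [3] coupled a logistic resource to a population in which overuse is detected at random and fined. They found that slowly growing resources are always lost, that rapidly growing ones always persist, and that sanctions are decisive in between. In the intermediate regime a weak fine yields stable coexistence, with a stock proportional to the expected fine. Their simulations support this picture.

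Imitation, however, cannot restore a strategy once it has disappeared. The individual-based model thus has two possible endings, and in the intermediate regime one saves the resource while the other destroys it. Both correspond to unstable equilibria of the differential equations, so stability analysis cannot choose between them.

Without environmental feedback, fixation from a coexistence state is a one-dimensional problem with an explicit solution [4]. For games with feedback, work on demographic noise has derived mean-field limits [5], simulated individual-based models [6], and described fluctuations around the interior equilibrium [7,8]. Competing extinction routes in other two-dimensional population models have been compared by WKB approximations and numerics [9,10]. The closest of these studies is by Gottesman and Meerson [9]. They found numerically that, under strong predation, the likeliest route to predator extinction passes through near-extinction of the prey. The rescue studied here is of the same kind. For diffusions near heteroclinic networks, Bakhtin, Chen and Pajor-Gyulai [11] proved that unusually long stays near saddles produce transitions with polynomially small probabilities. Our power law has a similar origin, but it is the ratio of the chances of two exponentially rare escapes from a stable state.

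Here we compare these two escapes directly, without computing the probability of either. We obtain a sharp threshold in the growth rate below which any positive fine eventually saves the resource with probability tending to one. Above it, for weak fines and fast imitation, we find the probability of survival up to constant factors. To our knowledge, neither the threshold nor the exponent has been identified before.

## Materials and methods

We use the parameters of [3] and measure the stock $y\in(0,1]$ as a fraction of the carrying capacity $R_m$. Of the $N$ players, $k=xN$ cooperate. A cooperator receives $b_my$. A defector receives $(1+\alpha)b_my$, but with probability $p\in(0,1)$ pays a fine $\beta>0$. Put

$$a=\alpha b_m,\qquad e_c=\frac{Nb_m}{R_m},\qquad e_d=(1+\alpha)e_c,\qquad \delta=e_d-e_c .$$

We let $R_m$ grow in proportion to $N$, so that these quantities stay fixed. **Throughout, the growth rate is moderate: $e_c<r<e_d$.** The resource equation of [3] becomes

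$$\dot y=\delta y\,[x-X(y)],\qquad X(y)=x_0+\frac{ry}{\delta},\qquad x_0=\frac{e_d-r}{e_d-e_c}\in(0,1). \tag{1}$$

We run the imitation rule of [3] in continuous time. At a constant rate, each player samples a random player, with inspection drawn afresh. The sampled strategy is copied with probability equal to the positive part of the payoff difference, divided by a fixed normalizing constant. Then $k$ increases by one at rate $g_ku(y)$ and decreases by one at rate $g_kv(y)$, where

$$g_k=\frac{k(N-k)}N,\quad u(y)=\omega p(\beta-ay)_+,\quad v(y)=\omega\big[(1-p)ay+p(ay-\beta)_+\big]. \tag{2}$$

The imitation speed $\omega>0$ is the revision rate divided by the normalizing constant. Between jumps, $y$ follows Eq. (1).

As $N\to\infty$, we recover the replicator equation

$$\dot x=x(1-x)s(y),\qquad s=u-v=\omega(p\beta-ay). \tag{3}$$

The equations of [3] are the case $\omega=1$. Other speeds also belong to their family, since multiplying $b_m$, $\beta$ and $R_m$ by a common factor has the same effect as multiplying $\omega$. The interior equilibrium is

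$$y^*=p\beta/a,\qquad x^*=X(y^*)>x_0,$$

and it exists when $x^*<1$.

## Results

### Final states of the finite population

Fix a point $(x,y)\in(0,1)\times(0,1]$ and start the process from $k=\lfloor xN\rfloor$ with stock $y$. Since $u+v$ is bounded away from zero, $k$ almost surely reaches $N$ or $0$. Denote the two probabilities by $\rho_C$ and $\rho_D=1-\rho_C$. In the first case the stock converges to $1-e_c/r$, and in the second it converges to zero.

If $x^*<1$, absorption typically takes a time at least exponential in $N$ (SI text, Section 1). This is why simulations of large populations show coexistence.

We distinguish two regions, separated by $x_0=1/3$, that is, by the growth rate

$$r_c=\frac{e_c+2e_d}{3}=e_c\Big(1+\frac{2\alpha}3\Big).$$

The following bounds hold for all sufficiently large $N$. The positive constants $c,C$ may depend on the parameters and the initial point, but not on $N$.

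### Growth below the threshold

**Theorem 1.** *Let $e_c<r<r_c$, or equivalently $1/3<x_0<1$. For every $p\in(0,1)$, $\beta>0$ and $\omega>0$,*

$$\rho_D\le Ce^{-cN}.$$

The stock $y^*$ predicted by Eqs. (1) and (3) tends to zero with the fine. Nevertheless, a large finite population almost always ends with the stock $1-e_c/r$, exactly as it would under strong enforcement.

### Growth at or above the threshold

**Theorem 2.** *Let $r_c\le r<e_d$, or equivalently $0<x_0\le1/3$.*

*(a) For every $p\in(0,1)$, $\beta>0$ and $\omega>0$, we have $\rho_C\ge cN^{3-1/x_0}$.*

*(b) If $x^*<1/3$, there is $\omega_0$ such that, for every fixed $\omega\ge\omega_0$,*

$$cN^{3-1/x_0}\le\rho_C\le CN^{3-1/x_0}.$$

The exponent involves neither the sanctions nor the imitation speed. Since $x^*\downarrow x_0$ as $p\beta\downarrow0$, the two theorems give an exact criterion.

**Corollary.** *For a moderately growing resource, some choice of $p\in(0,1)$, $\beta>0$ and $\omega>0$ makes $\rho_D\to1$ if and only if $r>r_c$.*

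### Faster growth can destroy the resource

Take the weak institution of Fig. 6C in [3], where $e_c=\alpha=b_m=0.5$, $p=0.01$ and $\beta=0.1$. Then $r_c=2/3$. For one and the same sufficiently large $\omega$, the theorems give:

| $r$ | $x_0$ | Stable equilibrium $(x^*,y^*)$ | Final state |
|---|---|---|---|
| $0.6$ | $0.6$ | $(0.6096,\ 0.004)$ | stock $1/6$, except with exponentially small probability |
| $0.7$ | $0.2$ | $(0.2112,\ 0.004)$ | stock $0$, except with probability of order $N^{-2}$ |

### Origin of the threshold

Define

$$\lambda=\omega p\beta,\qquad \mu=\frac{\lambda}{e_d-r},\qquad \theta=\frac{e_d-r}{r-e_c}=\frac{x_0}{1-x_0}, \tag{4}$$

so that $2-1/\theta=3-1/x_0$. The following explanation is heuristic, and the proofs are in the SI text.

Compare paths on which cooperators die out with paths on which $\varepsilon N$ of them linger and then recover. The second kind is more likely by a factor $e^{c\varepsilon N}$, even if cooperators must stay rare for a time of about $2\lambda^{-1}\log(1/\varepsilon)$. Half of this time is spent declining and waiting, and half regrowing.

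Meanwhile the stock falls at rate $e_d-r$. It later recovers at rate $r-e_c$, which takes $\theta$ times as long. During the recovery defectors disappear at rate $\lambda$, so about $N\varepsilon^{2\theta}$ remain. Removing them costs a factor $\exp(-CN\varepsilon^{2\theta})$. For small $\varepsilon$ the gain outweighs this cost when $2\theta>1$, that is, when $x_0>1/3$.

## Discussion

The moderate regime of [3] contains a further threshold, at which the equilibria of Eqs. (1) and (3) undergo no change. Below it, the size of a positive fine does not affect the likely final state of a sufficiently large population. Above it, weak fines combined with fast imitation lead to collapse, because the stock returns too quickly for a crash to eliminate the defectors.

The value $1/3$ also appears in the law of Nowak et al. [12]. That law compares the fixation of one mutant with neutral drift, in a coordination game under weak selection. Here selection is fixed, the interior equilibrium is stable, and the threshold comes from the rates of resource decline and recovery.

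Our results are asymptotic in $N$ and concern very long times. They use continuous-time updating, no mutation, and a stock that can regrow from any positive level. When $x_0\le1/3$ and the hypotheses of Theorem 2(b) fail, we prove only the lower bound in Theorem 2(a). It would be interesting to complete that part of the phase diagram, and to treat a discrete resource, as in [8], which can itself die out during a crash.

## Supporting Information

SI text. Proofs of Theorems 1 and 2.

## References

1. Weitz JS, Eksin C, Paarporn K, Brown SP, Ratcliff WC. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. Proc Natl Acad Sci USA. 2016; 113:E7518–E7525.
2. Tilman AR, Plotkin JB, Akçay E. Evolutionary games with environmental feedbacks. Nat Commun. 2020; 11:915.
3. Chen X, Szolnoki A. Punishment and inspection for governing the commons in a feedback-evolving game. PLoS Comput Biol. 2018; 14:e1006347.
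4. Antal T, Scheuring I. Fixation of strategies for an evolutionary game in finite populations. Bull Math Biol. 2006; 68:1923–1944.
5. Das Bairagya J, Mondal SS, Chowdhury D, Chakraborty S. Eco-evolutionary games for harvesting self-renewing common resource: Effect of growing harvester population. arXiv:2205.04877.
6. Lin YH, Weitz JS. Spatial interactions and oscillatory tragedies of the commons. arXiv:1901.06790.
7. Wang C, Li M, Liu C. Stochastic fluctuations in an eco-evolutionary game dynamics with environmental feedbacks. arXiv:2511.23209.
8. Caruso SC, Menegazzo F, Latora V, Suweis S. Resonant amplification of demographic noise in stochastic common-pool resource dynamics. arXiv:2610.41830.
9. Gottesman O, Meerson B. Multiple extinction routes in stochastic population models. arXiv:1112.4331.
10. Park HJ, Traulsen A. Extinction dynamics from meta-stable coexistences in an evolutionary game. arXiv:1710.01339.
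11. Bakhtin Y, Chen HB, Pajor-Gyulai Z. Rare transitions in noisy heteroclinic networks. arXiv:2205.00326.
12. Nowak MA, Sasaki A, Taylor C, Fudenberg D. Emergence of cooperation and evolutionary stability in finite populations. Nature. 2004; 428:646–650.
13. Darling RWR, Norris JR. Differential equation approximations for Markov chains. Probab Surv. 2008; 5:37–79.
14. Hofbauer J, Sigmund K. Evolutionary Games and Population Dynamics. Cambridge University Press; 1998.
15. Harris TE. A lower bound for the critical probability in a certain percolation process. Proc Camb Philos Soc. 1960; 56:13–20.

---

# SI text

Throughout, $N$ is large, monotonicity is meant in the weak sense, and constants may change from line to line.

## 1. For $e_c<r<e_d$: common tools

**Mean-field approximation.** The process $x(t)-\int_0^t x(1-x)s(y)\,dt'$ is a martingale with jumps of size $1/N$ at rate $O(N)$. The exponential martingale inequality and Gronwall's lemma give the following standard estimate [13].

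**(F)** On a fixed time interval, the process stays within any fixed distance of the solution of Eqs. (1) and (3) with the same initial state, with probability at least $1-Ce^{-cN}$. The bound is uniform in that state.

For $x^*<1$, we use the Volterra-type function [14] $H=I(x)+\Lambda(y)$, where

$$I=x^*\log\frac{x^*}{x}+(1-x^*)\log\frac{1-x^*}{1-x},\qquad \Lambda=\frac{\omega a}{\delta}\Big(y-y^*-y^*\log\frac y{y^*}\Big).$$

Along solutions with $y\le1$,

$$0\ge\dot H=-\frac{\omega ar}{\delta}(y-y^*)^2\ge-2rH. \tag{S1}$$

By LaSalle's principle, $H\downarrow0$ along interior solutions, uniformly on compact sets. Hence, after a fixed time, the flow maps a given sublevel set of $H$ into a strictly smaller one. Iterating (F) shows that coexistence lasts at least a time $e^{cN}$ with probability tending to one.

**The bottleneck chain.** Let $K=\lfloor x_0N/2\rfloor$. While $k\le K$, the stock strictly decreases. Starting from stock $\hat y$, we may therefore use $\ell=\log(\hat y/y)$ as a clock. A prime denotes $d/d\ell=-y\,d/dy$.

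In this clock the feedback disappears: $y=\hat ye^{-\ell}$, and $k_\ell$ is a birth–death chain with rates

$$b_k=k\gamma_ku,\qquad d_k=k\gamma_kv,\qquad \gamma_k=\frac{1-k/N}{\delta\,[X(y)-k/N]} .$$

The coefficient $\gamma_k$ is a smooth positive function of $(k/N,y)\in[0,x_0/2]\times[0,1]$. It increases in $k$ when $X(y)<1$. Moreover,

$$b_k\le k(\mu+Ck/N),\qquad cky\le d_k\le Cky. \tag{S2}$$

Write $\tau_j$ for the clock time of the first visit to $j$. We redefine $b_K=0$, which does not affect the process before $\tau_K$.

We use a Doob-type change of measure. Given positive Lipschitz functions $D_1(y),\dots,D_K(y)$, define the *tilted chain* by

$$\tilde d_k=kD_k,\qquad \tilde b_k=b_k\frac{\gamma_{k+1}v}{D_{k+1}}\quad(k<K),\qquad \tilde b_K=0,$$

and put

$$h_k=\prod_{j=1}^k\frac{\gamma_jv}{D_j},\qquad V_k=(\log h_k)'+\tilde b_k+\tilde d_k-b_k-d_k .$$

In particular $h_0=1$ and $V_0=0$. We regard $h_k$ and $V_k$ as functions of $\ell$.

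**Lemma 1.** *(a) For a nonnegative functional $\Phi$ of the path on $[0,S]$,*

$$\mathbb E\big[h_{k_S}(S)\,\Phi\big]=h_{k_0}(0)\,\tilde{\mathbb E}\big[e^{\int_0^SV_{k_\ell}(\ell)\,d\ell}\,\Phi\big].$$

*(b) For a birth–death chain with fixed initial state, increasing functions of its values at finitely many times are nonnegatively correlated.*

*Proof.* (a) Tilting multiplies the rate of a jump $i\to j$ by $h_j/h_i$. In the likelihood ratio these factors telescope to

$$\frac{h_{k_S}(S)}{h_{k_0}(0)}\exp\Big(-\int_0^S(\log h_k)'\big|_{k=k_\ell}\,d\ell\Big).$$

The holding times contribute $\exp(-\int(\tilde b+\tilde d-b-d))$.

(b) Two independent copies cannot cross without meeting, so the transition kernels are stochastically increasing. The sampled values can thus be written as increasing functions of independent uniform variables. Such functions are nonnegatively correlated by Harris's inequality [15]. ∎

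Part (b) extends to the monotone path functionals used below, since they are bounded almost sure limits of their time discretizations.

**Lemma 2.** *Suppose a birth–death chain has upward rates at most $j(\sigma+C_0j/N+C_0e^{-\ell})$ at state $j$, where $\sigma>0$. For $1\le m<n\le K$, its passage from $m$ to $n$ takes at least $\sigma^{-1}\log(n/m)-C$ with probability at least $3/4$. The same holds for downward rates and passage from $n$ to $m$.*

*Proof.* Compare with the pure birth, or pure death, chain with rates $j(\sigma+C_0j/N)(1+C_0e^{-\ell}/\sigma)$. Removing the last factor by a time change alters passage times by at most $C_0/\sigma$. The passage time is then a sum of independent exponential variables with bounded total variance. Its mean is at least $\sigma^{-1}\log(n/m)-C$, because

$$\frac1{j(\sigma+C_0j/N)}\ge\frac1{j\sigma}-\frac{C_0}{\sigma^2N}.$$

Apply Chebyshev's inequality. ∎

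## 2. For arbitrary $p$, $\beta$ and $\omega$: Theorems 1 and 2(a)

Let $k_0=\lfloor\xi N\rfloor$, where $\xi>0$ is a sufficiently small constant, smaller than the initial fraction of cooperators. We first show that extinction of cooperators usually passes through a state with few cooperators and a low stock.

**Lemma 3.** *There is $C_1$ such that the following holds with $Y_m=C_1(m/N)^{1/(\mu+1)}$. For the chain started at $k_0$ with any stock $\hat y\in(0,1]$, and for $1\le m<k_0$,*

$$\mathbb P(\tau_0<\tau_K)\le2(CY_m)^m\,\mathbb P\big(\tau_m<\tau_K,\ y(\tau_m)\le Y_m\big).$$

*Proof.* Tilt with $D_k=\gamma_k(u+v)+1+Ay$, where $A>0$. For $k\le K-2$,

$$V_{k+1}-V_k=\Big(\log\frac{\gamma_{k+1}v}{D_{k+1}}\Big)'+\tilde b_{k+1}-\tilde b_k+1+Ay .$$

We have $(\log v)'\ge-1-Cy$, $D_k\ge1$ and $dD_k/dy\ge-C$. Hence the first term is at least $-1-Cy$. Also $|\tilde b_{k+1}-\tilde b_k|\le Cy$, since $v\le Cy$ and the increments of $\gamma_k$ and $D_k$ are $O(1/N)$. These constants do not depend on $A$.

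For $k=K-1$ the same formula holds with $\tilde b_K$ replaced by $K\gamma_Ku$. Since $\gamma_Kv/D_K\le\min(1,Cy)$, we again have $K\gamma_Ku-\tilde b_{K-1}\ge-Cy$. Thus, for a large fixed $A$, $V_k$ is increasing in $k$ and hence nonnegative.

The tilted chain dies out almost surely. Letting $S\to\infty$ in Lemma 1 gives

$$\Psi:=\mathbb P(\tau_0<\infty)\ge h_{k_0}(0)\ge(c\hat y)^{k_0},\qquad \mathbb P(T\le\tau_m,\ \tau_0<\infty)\ge\Psi\,\tilde{\mathbb P}(\tau_m\ge T).$$

By (S2), Lemma 2 applies to $\tilde d_k$ with $\sigma=\mu+1$. So $\tilde{\mathbb P}(\tau_m\ge T)\ge3/4$ for $T=(\mu+1)^{-1}\log(k_0/m)-C$. Choose $C_1$ so that $e^{-T}\le Y_m$.

Comparison with a pure death chain shows that the probability of extinction from $(k,y)$ is at most

$$(1-e^{-Cy})^k\le(Cy)^k. \tag{S3}$$

The probability of visiting $K$ and then dying out is therefore at most $(1-e^{-C\hat y})^K$. If $\xi$ is small, $K/k_0$ is large, and this is at most $(c\hat y)^{k_0}/4\le\Psi/4$ for all $\hat y\le1$. Consequently

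$$\mathbb P\big(y(\tau_m)\le Y_m,\ \tau_0<\tau_K\big)\ge\Psi/2\ge\tfrac12\mathbb P(\tau_0<\tau_K).$$

Apply the strong Markov property at $\tau_m$ and (S3) to the left side. ∎

Say that the original process *rebounds* if it reaches $K$ before $0$ and then reaches $N$ without going below $K$. Fix $\eta\in(0,1/2)$ with $u(2\eta)\ge4v(2\eta)$.

**Lemma 4.** *From $(m,y)$ with $1\le m<K$ and $y\le\eta$, the probability of a rebound is at least*

$$c\exp\big[-CN(y^\mu m/N)^\theta\big].$$

*Proof.* While the stock is at most $\eta$, $4^{-k}$ is a supermartingale. During that period, the probability of ever falling below the starting level is thus at most $1/4$. Combining this with Lemma 2 for $\sigma=\mu$, the process reaches $K$, with probability at least $1/2$, at a stock

$$\bar y\le\min\{\eta,\ Cy(m/N)^{1/\mu}\}.$$

Restart there in real time. Since $\dot y\le(r-e_c)y$, the stock is at most $\eta$ until $t_0=(r-e_c)^{-1}\log(\eta/\bar y)$, and $\int_0^{t_0}y\,dt\le C$. Put $t_1=\min(t_0,\lambda^{-1}\log N)$. The event $\mathcal G$ that $k\ge K$ throughout $[0,t_1]$ has probability at least $3/4$.

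Let $\mathcal L$ be the generator and $J=(N-k)/k$. For $k\ge K$,

$$\mathcal LJ=J\Big(-\frac{uk}{k+1}+\frac{vk}{k-1}\Big)\le J\,(-\lambda+\omega ay+C/N).$$

Hence $\mathbb E[J(t_1);\mathcal G]\le Ce^{-\lambda t_1}$. By Markov's inequality, with probability at least $1/2$, $\mathcal G$ holds and the number $n$ of defectors at time $t_1$ satisfies

$$n\le CNe^{-\lambda t_1}\le C+CN\bar y^{\mu\theta}.$$

Here we used $\lambda/(r-e_c)=\mu\theta$.

For a further time $t_2=(\log2)/(r-e_c)$, the stock is at most $2\eta$. With $j\le n$ defectors left, the upward rate is at least $cj$ and the total rate is at most $Cn$. So all defectors convert, with no other jump, with probability at least $e^{-Cnt_2}(ct_2)^n\ge e^{-C'n}$. Multiplying the three bounds proves the lemma. ∎

**Comparison of the two endings.** Suppose the process is at $(m,y)$ with $y\le Y_m$, and let $0<B\le1/Y_m$. By (S2), the probability of no jump during a clock interval of length $\mu^{-1}\log(1/(BY_m))$ is at least

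$$c^m(BY_m)^{m(1+Cm/N)}.$$

After this wait, $y^\mu\le BY_m^{\mu+1}=CBm/N$. Lemma 4 then applies, provided $Bm/N$ is small. Together with Lemma 3, this shows that from $k_0$, with any stock,

$$\mathbb P(\text{rebound})\ge R_N\,\mathbb P(\tau_0<\tau_K), \tag{S4}$$

where

$$R_N=c\,(cB)^m(BY_m)^{Cm^2/N}\exp\big[-CN(Bm^2/N^2)^\theta\big].$$

Consider successive episodes that begin at a visit to $k_0$ and end at the next visit to $0$ or $K$. Defectors take over precisely when one episode ends at $0$. At most one episode is followed by a rebound. Summing (S4) over episodes, by the strong Markov property, gives

$$\rho_C\ge R_N\rho_D. \tag{S5}$$

*Proof of Theorem 1.* Here $\theta>1/2$. Fix $B\ge1$ with $cB\ge e^2$, and take $m=\lfloor\varepsilon N\rfloor$. For a small fixed $\varepsilon>0$ the conditions on $m$ and $B$ hold, and

$$\log R_N\ge m\big[2-C\varepsilon\log(1/\varepsilon)-C\varepsilon^{2\theta-1}\big]-C\ge m-C .$$

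Now use (S5). ∎

*Proof of Theorem 2(a).* Here $\theta\le1/2$. Take $m=1$ and $B=N^{2-1/\theta}\le1$. Then $N(B/N^2)^\theta=1$ and $(BY_1)^{C/N}\to1$. Thus $R_N\ge cN^{3-1/x_0}$, and (S5) gives $\rho_C\ge R_N/(1+R_N)$. ∎

## 3. For $x^*<1/3$ and large $\omega$: Theorem 2(b)

It remains to prove the upper bound. In this section $c,C$ do not depend on $\omega$, while $c_\omega,C_\omega$ may.

### Deterministic oscillations

**Lemma 5.** *There are $c,C$ such that, if $1\le H_0\le c\omega$, every interior solution of Eqs. (1) and (3) starting with $H\ge H_0$ reaches a point with*

$$y=y^*,\qquad x^*\log(1/x)\ge H_0\big(1-C\sqrt{H_0/\omega}\big).$$

*For fixed $\omega$, the time needed is bounded on compact sets of initial points.*

*Proof.* Wait until $H=H_0$. By (S1), $e^{-2r}H_0\le H\le H_0$ during the next unit of time. Put

$$z=\log\frac{x(1-x^*)}{x^*(1-x)},\qquad w=\log\frac y{y^*}.$$

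Then $|z|\le CH_0$, $|w|\le C\sqrt{H_0/\omega}$, and

$$\dot z=-\lambda(e^w-1),\qquad \dot w=\delta(x-x^*)-ry^*(e^w-1).$$

Convexity of $I$ in $z$ and of $\Lambda$ in $w$ gives $z(x-x^*)\ge I$ and $\lambda w(e^w-1)\ge\delta\Lambda$. For small $H_0/\omega$ it follows that

$$z\dot w-w\dot z\ge\delta H-CH_0\sqrt{H_0/\omega}\ge cH_0 .$$

The bounded vector $(z/H_0,\ w\sqrt{\omega/H_0})$ therefore rotates with angular speed at least $c\sqrt{\omega/H_0}$. It meets the ray $w=0$, $z<0$ within time $C\sqrt{H_0/\omega}\le1$. On that ray $H=I(x)\le x^*\log(1/x)$, and (S1) gives the claim. ∎

Since $x^*<1/3$, we have $1/x^*>2/(1-x^*)$. We can therefore fix $\kappa>0$ so small that Lemma 5 applies whenever $1\le H_0\le3\kappa\omega$ and yields $x^*\log(1/x)\ge H_0-\kappa'\kappa\omega$, with a constant $\kappa'$ satisfying

$$\frac{1-\kappa'}{x^*}>\frac2{1-x^*}. \tag{S6}$$

Set

$$L=\kappa\omega,\qquad \zeta=e^{-L/(1-x^*)},\qquad y_\pm=y^*\pm\omega^{-1/2},\qquad Q=\{x\le2/3,\ y\ge y_-\}.$$

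Define $y_1<y^*$ by $\Lambda(y_1)=L$, and note that $y_1$ does not depend on $\omega$. From now on $\omega$ is large, and $N$ is large given $\omega$.

We also record the following bound, which follows as in the last step of Lemma 4.

**(D)** From $(k,y)$ with $k\le K$ and $y\ge y_1$, all cooperators switch within time $1/\omega$, with no other jump, with probability at least $c^k$.

### A barrier against fixation of cooperators

Put $\nu=y+N^{-1/2}$. Define a continuous increasing function $\pi$ by $\pi(1)=\omega^{-2}$ and

$$P(y):=\frac{d\log\pi}{d\log y}=\begin{cases}\dfrac{s+\nu}{\delta(1-X)},&y<y_-,\\[2mm] \omega,&y_-<y<y_+,\\ 0,&y>y_+.\end{cases}$$

**Lemma 6.** *From $(k,y)\notin Q$, the probability of reaching $k=N$ before $Q$ is at most $F=e^{-g_k\pi(y)}$.*

*Proof.* For $1\le k<N$, the increments $g_{k\pm1}-g_k=\pm(1-2x)-1/N$ have modulus at most one. Since $P\ge1$ below $y_-$, we have $\pi\le C\omega^{-2}y$, so $(u+v)(\pi+1/N)\le\nu$. Using $e^z-1\le z+z^2$ for $|z|\le1$, we get

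$$\frac{\mathcal LF}{F}\le g_k\pi\,\big[(2x-1)s+\nu-\delta P\,(x-X)\big].$$

The bracket is nonpositive outside $Q$:

- For $y<y_-$ it is affine in $x$ and vanishes at $x=1$. At $x=0$ it is at most $(3\nu-s)/2\le0$, because $X<1/3$ and $s\ge a\sqrt\omega$.
- For $y_-<y<y_+$ and $x>2/3$, it is at most $a\sqrt\omega+2-\delta\omega/3$.
- For $y>y_+$ and $x>2/3$, it is at most $2-a\sqrt\omega/3$.

Outside $Q$ the process spends zero time at $y=y_\pm$. Since $F=1$ at $k=N$, optional stopping proves the lemma. ∎

The identity $\int_{y_1}^{y^*}s/(\delta y)\,dy=L$ gives

$$\pi(y_1)\ge\exp\Big(-\frac L{1-x^*}-C\sqrt\omega\Big)\ge e^{-3L/2}. \tag{S7}$$

Along $y=y_1e^{-\ell}$, define $G(\ell)=\int_0^\ell\gamma_0s\,d\ell'$, and put $\theta_N=\theta(1+N^{-1/2}/\lambda)$. Then

$$\frac P{G'}=\Big(1+\frac\nu s\Big)\frac X{1-X}\le\frac12,\qquad P\le\theta_N\mu+C_\omega y,\qquad G'\ge\mu-C_\omega y .$$

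Integrating these bounds yields

$$e^{-G(\ell)}\le\Big(\frac{\pi(y)}{\pi(y_1)}\Big)^2,\qquad e^{-G(\ell)}\le C_\omega\,\pi(y)^{1/\theta_N}. \tag{S8}$$

### Long bottlenecks compared with extinction

Start the bottleneck chain at $(k_0,y_1)$, now with any $1\le k_0<K$, and put $\psi=\mathbb P(\tau_0<\tau_K)$. For $y\le y_1$ we have $u=\omega p(\beta-ay)$ and $v=\omega(1-p)ay$. Define $\varepsilon_0\in(0,1/2)$ by $2\varepsilon_0=s(y_1)/u(y_1)$. It does not depend on $\omega$, and $s\ge2\varepsilon_0u\ge c\omega$ for $y\le y_1$.

**Lemma 7.** *For $T\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathbb P(T\le\tau_K<\tau_0)\le\psi\,e^{2K\varepsilon}\Big[\exp\big(Ck_0e^{-G(T)}/\varepsilon\big)-1\Big].$$

*Proof. Step 1.* We show that, if $G(S)\ge1$,

$$\mathbb E\big[(1-\varepsilon_0)^{k_S};\,S<\tau_0\wedge\tau_K\big]\le\psi\big[\exp(Ck_0e^{-G(S)})-1\big]. \tag{S9}$$

Tilt with $D_k=\gamma_ku+1$. Then $\tilde b_k\le k\gamma_kv$ and, for $k<K$,

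$$V_k=\sum_{j=1}^k\Big[1+\Big(\log\frac{\gamma_jv}{D_j}\Big)'\Big]-\frac{k\gamma_k}{\gamma_{k+1}}\cdot\frac v{u+1/\gamma_{k+1}} .$$

Each summand equals $-ay/(\beta-ay)+O(y/\omega)$ and is therefore negative. Both factors in the subtracted term increase in $k$: the first has increments $1+O(1/N)$, and the second increases with $\gamma_{k+1}$. So $V_k$ is decreasing for $k<K$, and

$$W=e^{\int_0^SV_{k_\ell}(\ell)\,d\ell}\,\mathbf 1_{\{\tau_K>S\}}$$

is a decreasing functional of the path.

Let $\phi(k)=(1-\varepsilon_0)^k/h_k(S)$. With the rates evaluated at $S$,

$$1\le\frac{\phi(k)}{\phi(k-1)}=(1-\varepsilon_0)\frac uv\Big(1+\frac1{\gamma_ku}\Big)\le\Big(1-\frac{\varepsilon_0}2\Big)\frac uv .$$

Thus $\phi(k_S)$ is increasing, whereas $\mathbf 1_{\{k_S=0\}}$ is decreasing. Lemma 1 gives

$$\frac{\mathbb E[(1-\varepsilon_0)^{k_S};\tau_K>S]}{\mathbb P(k_S=0,\ \tau_K>S)}=\frac{\tilde{\mathbb E}[W\phi(k_S)]}{\tilde{\mathbb E}[W;\,k_S=0]}\le\frac{\tilde{\mathbb E}\,\phi(k_S)}{\tilde{\mathbb P}(k_S=0)}. \tag{S10}$$

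For the last denominator, note that $\tilde d_k-\tilde b_k\ge kG'$. Hence $(1-e^{G(\ell)-G(S)})^{k_\ell}$ is a submartingale of the tilted chain, and

$$\tilde{\mathbb P}(k_S=0)\ge(1-e^{-G(S)})^{k_0}\ge\exp(-2k_0e^{-G(S)}).$$

For the last numerator, solve $\chi'=\gamma_0\chi(s-\chi)$ backward from $\chi(S)=(s-\varepsilon_0u/2)|_{\ell=S}$. The function $\Delta=1/\chi-1/s$ obeys a linear equation, namely

$$(e^G\Delta)'=e^Gs'/s^2\le C\omega^{-2}(e^G)',\qquad \Delta(S)\ge c/\omega .$$

So $\Delta(\ell)\ge(c/\omega)e^{G(S)-G(\ell)}$ on $[0,S]$. In particular, $\chi$ exists there with $0<\chi<s$, and $\chi(0)/v(y_1)\le Ce^{-G(S)}$.

Put $z=\chi/v$. Since $v'=-v$, the drift of $(1+z)^{k}$ under the tilted chain is at most

$$kz(1+z)^{k-1}\big[\chi'/\chi-\gamma_k(s-\chi)\big]\le0 .$$

Also $\phi(k)\le(1+z(S))^k$. Therefore

$$\tilde{\mathbb E}\,\phi(k_S)\le(1+z(0))^{k_0}\le\exp(Ck_0e^{-G(S)}).$$

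Insert these bounds in (S10), subtract one, and use $\mathbb P(k_S=0,\tau_K>S)\le\psi$. This proves (S9).

*Step 2.* If $G(T)-\log(2\varepsilon_0/\varepsilon)<1$, then $e^{-G(T)}/\varepsilon\ge1/e$. Since $\psi\ge c^{k_0}$ by (D), the asserted bound is at least one for large $C$.

Otherwise define $S<T$ by $G(S)=G(T)-\log(2\varepsilon_0/\varepsilon)$, and for $\ell\ge S$ set

$$f(\ell)=\frac{2\varepsilon_0}{1+e^{G(\ell)-G(S)}} .$$

Then $-f'=\gamma_0sf\,(1-f/(2\varepsilon_0))\le\gamma_kf\,(s-uf)$. This says that $(1-f)^{k_\ell}$ is a supermartingale of the original chain until $\tau_K$. We have $f(S)=\varepsilon_0$. For $\ell\ge T$ we have $f\le\varepsilon$, so $(1-f)^K\ge e^{-2K\varepsilon}$. Optional stopping on the event $\{S<\tau_0\wedge\tau_K\}$, followed by (S9), completes the proof. ∎

### Proof of the upper bound

By (F), except with probability $C_\omega e^{-c_\omega N}$, the process enters $U=\{y>y_1,\ x<1-\zeta\}$ before absorption. From then on, an *excursion* begins when the process leaves $U$, and it ends on entering $Q\subset U$ or on absorption. Cooperators can take over only during an excursion.

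We claim that, from every possible starting state of an excursion,

$$\mathbb P(\text{this excursion ends at }N)\le C_\omega N^{2-1/\theta}\,\mathbb P(\mathcal D). \tag{S11}$$

Here $\mathcal D$ is the event that defectors take over before $n_\omega$ further excursions have begun, and $n_\omega$ is a suitable constant independent of $N$.

**(1) For a start with $x\ge e^{-4L}$.** Here $y\ge y_1$ and $1-x\ge\zeta/2$. By Lemma 6 and (S7), the left side of (S11) is at most $e^{-NZ}$, where

$$Z=x\exp\Big(-\frac{2L}{1-x^*}-C\sqrt\omega\Big)\ge c_\omega .$$

At the start, either $y=y_1$ or $x\ge1-\zeta$. In both cases

$$H\ge H_0:=L+x^*\log(1/x)-1,\qquad 1\le H_0\le3L .$$

By Lemma 5, the deterministic solution reaches $y=y^*$ with a fraction of cooperators at most

$$\bar x=Cx\,e^{-(1-\kappa')L/x^*}.$$

By (F), the process follows it closely and arrives with $k\le2\bar xN$ and $y\ge y_1$, with probability at least $1/2$. By (D), defectors then take over directly with probability at least $e^{-C\bar xN}$.

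On this event only boundedly many excursions begin. Indeed, the deterministic path has length at most $C_\omega$, and $Q$ is at positive distance from the complement of $U$. This fixes $n_\omega$.

By (S6), $C\bar x\le Z/2$ for large $\omega$. Hence $\mathbb P(\mathcal D)\ge\frac12e^{-NZ/2}$, and (S11) holds even with an exponentially small factor.

**(2) For a start with $x<e^{-4L}$.** Now $y=y_1$ and $\mathbb P(\mathcal D)\ge\psi$. Put $\eta_j=2^{-j}\pi(y_1)$, and define $T_j$ by $\pi(y_1e^{-T_j})=\eta_j$. Apply Lemma 6 at $\tau_K$ and use $g_K\ge K/2$. The left side of (S11) is then at most

$$\sum_{j\ge0}e^{-K\eta_j/4}\,\mathbb P(T_j\le\tau_K<\tau_0).$$

Use Lemma 7 with $\varepsilon=\eta_j/16$, and let $a_j=16Ck_0e^{-G(T_j)}/\eta_j$ be the resulting exponent. By (S7) and the first bound in (S8),

$$a_j\le Ce^{-4L}N\eta_j/\pi(y_1)^2\le Ce^{-L}N\eta_j\le K\eta_j/16 .$$

Since $e^{a_j}-1\le a_je^{a_j}$, the $j$th term is at most $\psi\,a_je^{-K\eta_j/16}$. By the second bound in (S8), the sum is at most

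$$C_\omega\psi\,N^{2-1/\theta_N}\sum_{j\ge0}(N\eta_j)^{1/\theta_N-1}e^{-cN\eta_j}\le C_\omega\psi\,N^{2-1/\theta}.$$

The last inequality holds because the $\eta_j$ form a geometric sequence, $1/\theta>2$, and $\theta_N-\theta=O(N^{-1/2})$. This proves (S11).

Finally, sum (S11) over excursions using the strong Markov property. On any path, the event $\mathcal D$ occurs for at most $n_\omega$ excursions. Therefore

$$\rho_C\le C_\omega e^{-c_\omega N}+n_\omega C_\omega N^{2-1/\theta}\le C'_\omega N^{3-1/x_0}.$$

Together with Theorem 2(a), this proves Theorem 2(b). ∎
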